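# THE COMPLEXITY OF APPROXIMATING A CONTROLLED POLYHEDRAL SWEEPING PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing, within an error $\varepsilon$, the endpoint of a Moreau sweeping process. The moving set is a Lipschitz continuous polytope in the unit ball, given by inequalities whose coefficients are affine in time. The dimension is part of the input, and all numbers are written in binary. If the normals are constant, then a graded discrete approximation runs in time polynomial in the input length and $1/\varepsilon$, with no constraint qualification. With $\varepsilon$ given in binary, the problem is PSPACE-complete already for a simplex translating at constant velocity. If a single normal is allowed to move, it is PSPACE-complete at the fixed accuracy $1/8$, even under the positive linear independence constraint qualification (with an exponentially small Slater margin). We deduce PSPACE-hardness for the optimal value of sweeping control problems with convex quadratic costs, for the limit of the projected gradient method in linear programming, and for quasistatic spring–block systems.

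**Key words:** sweeping process, controlled polyhedra, discrete approximations, optimal control, computational complexity, projected gradient method.

**AMS subject classifications:** 49J53, 49M25, 34A60, 68Q17, 90C60.

## 1 Introduction

Moreau's sweeping process [16] describes a point that is pushed by a moving convex set:

$$\dot x(t)\in-N\big(x(t);C(t)\big)\ \text{ a.e. } t\in[0,1],\qquad x(0)=x_0\in C(0).\tag{1.1}$$

Colombo, Henrion, Hoang and Mordukhovich [5] studied the control system in which

$$C(t)=\big\{x\in\mathbb R^n\ \big|\ \langle u_i(t),x\rangle\le b_i(t),\ i=1,\dots,m\big\}\tag{1.2}$$

and both the normals $u_i$ and the offsets $b_i$ are controls. Their problem $(P)$ is to minimize

$$J[x,u,b]=\varphi\big(x(1)\big)+\int_0^1\ell\big(t,x,u,b,\dot x,\dot u,\dot b\big)\,dt\tag{1.3}$$

over absolutely continuous triples satisfying (1.1), (1.2) and $\|u_i(t)\|=1$.

They proposed to replace $(P)$ by finite-dimensional discrete problems. They proved a convergence theorem under the positive linear independence constraint qualification (PLICQ), which requires the active normals to be positively linearly independent. The method was developed further in [6], where a qualification condition missing from the existence result of [5] was supplied, and in [10] under the uniform Slater condition.

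These results do not say how much work an approximation of prescribed accuracy requires. The question arises even before any optimization, when the control is known and only the trajectory is wanted. Moreau's catching-up algorithm takes a number of steps polynomial in $L/\varepsilon$, where $L$ is the speed of $C(\cdot)$. For polyhedra, $L$ can be exponentially large in the length of the data.

One might expect to do much better. Each step is a convex quadratic program, and the flow is nonexpansive. For a uniformly translating polyhedron, one can also jump from one change of the active set to the next, as is done for elastoplastic lattices in [9].

The main goal of this paper is to determine what can be achieved by any algorithm. We take the simplest time dependence,

$$u_i(t)=u_i^0+tu_i^1\ne0,\qquad b_i(t)=b_i^0+tb_i^1,\tag{1.4}$$

with rational coefficients. Division by $\|u_i(t)\|$ restores the normalization of [5]. For Lipschitz continuous polytopes in the unit ball, with the dimension as part of the input, we obtain the following classification.

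| | $\varepsilon$ fixed, or $1/\varepsilon$ in unary | $\varepsilon$ in binary |
|---|---|---|
| constant normals | polynomial time | PSPACE-complete, even for a translating simplex |
| one moving normal | PSPACE-complete, even for $\varepsilon=1/8$ under PLICQ | PSPACE-complete |

Thus, unless P = PSPACE, trajectories cannot be computed with the efficiency of convex programming, and moving normals are intrinsically harder than moving offsets. Under the exponential time hypothesis we also show that, for constant normals, no algorithm can be both polynomial in the input length and subpolynomial in $1/\varepsilon$.

We know of no earlier hardness result of this kind for the sweeping process. The closest work concerns other dynamics.

- PSPACE-completeness is known for Lipschitz differential equations with polynomial-time computable right-hand sides [13], and for polynomial vector fields [2].
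- Parametric linear programs can have exponentially many breakpoints [17], and predicting the simplex method with Dantzig's rule is PSPACE-complete [8].
- Chatziafratis, Roughgarden and Wang [4] proved PSPACE-hardness for online gradient descent that cycles through hinge losses. Their update maps are discontinuous.
- Šíma and Orponen [18] simulated space-bounded computations by symmetric Hopfield networks, using a counter and widely separated scales. We use both ideas. Their energy is nonconvex, however, and their units amplify signals, whereas (1.1) never increases the distance between two trajectories.

Section 2 contains the upper bounds. In Section 3 we show that networks of running maxima, driven only by the ramp $t$, evaluate quantified Boolean formulas. Section 4 realizes such networks by a translating simplex. Section 5 treats one moving normal by a different construction, based on linear programming duality. Section 6 gives the consequences for $(P)$, for the projected gradient method and for dry friction, and Section 7 discusses open questions.

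We write $\mathbb B$ for the closed Euclidean unit ball, $\pi_C$ for the projection onto $C$, $e_i$ for the coordinate vectors, and $a^+=\max\{a,0\}$. Both hardness proofs start from the following theorem [20]: deciding the truth of a closed quantified Boolean formula in prenex form, with a 3-CNF matrix, is PSPACE-complete.

## 2 Discrete Approximations and Upper Bounds

We work under the classical assumption of [16]. If the sets $C(t)$ are nonempty, closed, convex and Lipschitz continuous in the Hausdorff distance $d_H$, then (1.1) has a unique absolutely continuous solution.

**Definition 2.1 (endpoint problem).** *An* INSTANCE *consists of rational data* (1.4), *a rational point $x_0\in C(0)$ and an integer $L\ge1$, all in binary, such that*

$$\emptyset\ne C(t)\subset\mathbb B,\qquad d_H\big(C(s),C(t)\big)\le L|t-s|\quad\text{for all } s,t\in[0,1].$$

*In the* ENDPOINT PROBLEM *we are given an instance and rationals $\theta$ and $\varepsilon\in(0,1)$ with $|\langle e_1,x(1)\rangle-\theta|\ge\varepsilon$. We have to decide whether $\langle e_1,x(1)\rangle>\theta$.*

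The conditions in this definition are promises, which an algorithm need not verify. Any method that computes $x(1)$ with an error less than $\varepsilon$ solves the endpoint problem.

The following estimate is essentially Moreau's.

**Lemma 2.2 (error of the catching-up algorithm).** *Let $x(\cdot)$ solve* (1.1), *let $0=t_0\le\dots\le t_k\le1$, and suppose that*

$$\operatorname{dist}\big(y;C(t)\big)\le L_j(t-s)\quad\text{whenever } t_j\le s\le t\le t_{j+1},\ y\in C(s).$$

*Then $\|\dot x\|\le L_j$ a.e. on $[t_j,t_{j+1}]$. Moreover, the points $y_0=x_0$, $y_{j+1}=\pi_{C(t_{j+1})}(y_j)$ satisfy*

$$\|y_k-x(t_k)\|^2\le\sum_{j<k}L_j^2(t_{j+1}-t_j)^2.\tag{2.1}$$

**Proof.** By (1.1), for a.e. $t$ and all $y\in\mathbb R^n$ we have

$$\langle\dot x(t),x(t)-y\rangle\le\|\dot x(t)\|\operatorname{dist}\big(y;C(t)\big).$$

Taking $y=x(t-h)$, dividing by $h$ and letting $h\downarrow0$ gives the bound on $\dot x$. Taking $y=y_j$ and integrating gives

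$$\|x(t_{j+1})-y_j\|^2\le\|x(t_j)-y_j\|^2+L_j^2(t_{j+1}-t_j)^2.$$

Replacing $y_j$ by $y_{j+1}$ does not increase the left-hand side, because $x(t_{j+1})\in C(t_{j+1})$. Summation yields (2.1). △

**Theorem 2.3 (upper bounds).** *Consider an instance of length $\Sigma$ and an accuracy $\varepsilon\in(0,1)$.*

(i) *The point $x(1)$ can be computed with an error less than $\varepsilon$ in time polynomial in $\Sigma$ and $L/\varepsilon$, and in space polynomial in $\Sigma$ and $\log(1/\varepsilon)$. In particular, the endpoint problem is in PSPACE.*

(ii) *If all normals are constant, then $O(\varepsilon^{-2}\log^2(2L))$ projections suffice, and the time is polynomial in $\Sigma$ and $1/\varepsilon$.*

**Proof.** The projection of a rational point onto a rational polyhedron can be computed in polynomial time [14]. In a scheme with $k$ steps, round each computed projection with an error less than $\varepsilon/(2k)$. Projections are nonexpansive, so the accumulated rounding error is less than $\varepsilon/2$. Only the current point and the step counter have to be stored. It remains to make the sum in (2.1) at most $\varepsilon^2/4$.

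For (i), take the uniform mesh with $\lceil4L^2/\varepsilon^2\rceil$ steps.

In case (ii) the graph of $C(\cdot)$ is convex. If $s\le t<1$, $y\in C(s)$ and $z\in C(1)$, then $y+\frac{t-s}{1-s}(z-y)\in C(t)$. Hence

$$\operatorname{dist}\big(y;C(t)\big)\le\frac{2(t-s)}{1-s}.\tag{2.2}$$

Put $q=\lceil\log_2L\rceil$. Split $[0,1]$ into the intervals $[1-2^{-i},1-2^{-i-1}]$, $0\le i<q$, and the last interval $[1-2^{-q},1]$. Divide each of them into $k'$ equal steps.

Using (2.2) on the first $q$ intervals and the constant $L$ on the last one, we get $L_j(t_{j+1}-t_j)\le2/k'$ for every step. The sum in (2.1) is therefore at most $4(q+1)/k'$, and $k'=\lceil16(q+1)\varepsilon^{-2}\rceil$ is enough. △

## 3 Networks of Running Maxima

For a continuous function $v$ on $[0,T]$ with $v(0)\le0$, put

$$\mathcal M[v](t):=\max\Big\{0,\ \max_{0\le s\le t}v(s)\Big\}.$$

This is the motion of a point that starts at the origin and is swept by the half-line $[v(t),\infty)$. The operator $\mathcal M$ is nonexpansive in the uniform norm and does not increase Lipschitz constants.

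**Definition 3.1 (networks).** *A* NETWORK *of depth $d$ on $[0,T]$ is a family of functions, called gates,*

$$\eta_i=\mathcal M\Big[\alpha_i+\beta_it+\sum_{j=1}^na_{ij}\eta_j\Big],\qquad i=1,\dots,n,\tag{3.1}$$

*with integer coefficients and $\alpha_i\le0$. Each gate has a level $d_i\in\{1,\dots,d\}$, and $a_{ij}=0$ unless $d_j<d_i$. The gate $\eta_1$ has level $d$ and is the output. The weight of the network is*

$$W:=\max\Big\{2,\ n,\ \sum_{i,j}|a_{ij}|+\sum_i\big(|\alpha_i|+|\beta_i|\big)\Big\}.$$

We build networks gate by gate and number the gates at the end. A *signal* is an integer combination of $1$, $t$ and the gates already built. If $v$ is a signal with $v(0)\le0$, then $\mathcal M[v]$ may be added as a new gate.

The first task is to obtain exponentially many oscillations from few gates. For integers $1\le c\le P$, let $S^P_c(t)$ be the measure of the set $\{s\in[0,t]\mid s\bmod P\ge c\}$.

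**Lemma 3.2 (clocks).** *Let $T$ be a positive integer, and let $Q$ divide $P$. On $[0,T]$ we have*

$$S^T_1=\mathcal M[t-1],\qquad S^P_c=\mathcal M\big[cS^P_1-(c-1)t\big],\qquad S^Q_1=\sum_{l=0}^{P/Q-1}\big(S^P_{lQ+1}-S^P_{(l+1)Q}\big).\tag{3.2}$$

*In particular, if $S_1^P$ is a signal, then at most $2P/Q$ new gates, all on one level, make $S_1^Q$ a signal.*

**Proof.** The first identity is clear, and the third follows by comparing derivatives.

The function $cS_1^P-(c-1)t$ falls by $c-1$ on $[kP,kP+1]$ and has slope $1$ on $[kP+1,(k+1)P]$. By induction on $k$, it equals its running maximum at $kP$, regains this value at $kP+c$, and then increases until $(k+1)P$. So its running maximum has slope $0$ on $[kP,kP+c]$ and slope $1$ on the rest of the period. This is the second identity. △

Call $r$ a *pulse train* if it is nonpositive, is $1$-Lipschitz, and vanishes at the even integers. One gate can multiply a pulse train by the slope of another signal.

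**Lemma 3.3 (products).** *Let $r$ be a pulse train, and let $S(t)=\int_0^t\chi$, where $\chi$ has a constant value $0$ or $1$ on each interval $[2k,2k+2)$. Then $\chi r$ is a pulse train, and*

$$\chi r=\mathcal M[S+r]-S.$$

**Proof.** The first assertion holds because $\chi$ jumps only at zeros of $r$.

Suppose that $\mathcal M[S+r](2k)=S(2k)$, as is true for $k=0$. If $\chi=1$ on $[2k,2k+2)$, then $S+r$ is nondecreasing there and equals its running maximum. If $\chi=0$, then $S+r\le S=S(2k)$ there, and the running maximum equals $S$. In both cases the formula holds on $[2k,2k+2]$, and the induction continues. △

The next lemma compares two values of a signal while discarding its earlier history.

**Lemma 3.4 (comparison of two samples).** *Let $P$ be a positive multiple of $4$, and let $w$ be $\Lambda$-Lipschitz with $w(0)=0$. Put*

$$\psi:=t-2S^P_{P/2-1}+2S^P_{3P/4-1},\qquad\widehat w:=\mathcal M[w+2\Lambda\psi]-2\Lambda\psi.$$

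*Then $\widehat w$ is $5\Lambda$-Lipschitz, $\widehat w(0)=0$, and for all integers $1\le k\le T/P$,*

$$\widehat w(kP-1)=\max\big\{w(kP-P/2-1),\ w(kP-1)\big\}.$$

**Proof.** Only the last assertion needs proof. Write $t'=kP-P/2-1$ and $t''=kP-1$. The slope of $\psi$ is $-1$ on $[t',t'+P/4]$ and its translates by multiples of $P$, and it is $1$ elsewhere. Hence $\psi(t')=\psi(t'')$ and

$$\psi(s)=\psi(t'')-\operatorname{dist}\big(s;\{t',t''\}\big)\quad\text{on }[t',t''].$$

For $s<t'$, the slope is $-1$ on at most a quarter of $[s,t']$. Therefore $\psi(s)\le\psi(t')-(t'-s)/2$.

It follows that the maximum of $w+2\Lambda\psi$ on $[0,t'']$ is attained at $t'$ or $t''$. This maximum is nonnegative, since the function vanishes at $0$. Subtracting $2\Lambda\psi(t'')$ gives the claim. △

**Theorem 3.5 (networks evaluate formulas).** *Let $\Phi(X_1,\dots,X_p)$ be a nonempty 3-CNF formula without repeated clauses.*

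(i) *Given quantifiers $Q_1,\dots,Q_p$, one can construct in polynomial time a network on $[0,1]$ such that $\eta_1(1)=1$ if $Q_pX_p\cdots Q_1X_1\Phi$ is true, and $\eta_1(1)=0$ otherwise.*

(ii) *For every fixed integer $q\ge1$ there is a network on $[0,1]$ such that $\eta_1(1)=1$ if $\Phi$ is satisfiable, and $\eta_1(1)=0$ otherwise. It has depth $q+6$, at most $O(2^{p/q}p^3)$ gates and weight $2^{O(p)}$, with absolute implied constants. It can be constructed in time polynomial in $2^{p/q}$ and $p$.*

**Proof.** We work on $[0,T]$ with $T=2^{p+1}$. Rescaling to $[0,1]$ only multiplies the coefficients $\beta_i$ by $T$.

Starting from $S_1^T$ and halving the period repeatedly, Lemma 3.2 provides the signals $S_1^P$ for $P=T,T/2,\dots,2$ with $O(p)$ gates. Each further function $S_c^P$ with one of these periods costs one gate. In particular, we have the pulse train

$$r:=2S_1^2-t=-\operatorname{dist}(t;2\mathbb Z).$$

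Associate with the interval $[2k,2k+2)$, $0\le k<2^p$, the assignment defined by $k=\sum_j2^{j-1}X_j$. On this interval the signal $S^{2^{j+1}}_{2^j}$ has slope $X_j$, and $t-S^{2^{j+1}}_{2^j}$ has slope $1-X_j$. Three applications of Lemma 3.3 therefore multiply $r$ by the indicator that a given clause is violated. Summing over the clauses gives a signal $w_0$ with

$$w_0=\nu(k)\,r\quad\text{on }[2k,2k+2],\tag{3.3}$$

where $\nu(k)$ is the number of clauses violated by the assignment $k$. The total number $\Lambda_0$ of clauses is a Lipschitz constant of $w_0$.

To prove (i), put $V_0(k)=-\nu(k)$. Let $V_j(k)$ be the maximum of $V_{j-1}(2k)$ and $V_{j-1}(2k+1)$ if $Q_j=\exists$, and their minimum if $Q_j=\forall$. Then $V_p(0)=0$ if the quantified formula is true, and $V_p(0)\le-1$ otherwise.

We construct signals $w_j$ with $w_j(0)=0$ and Lipschitz constants $\Lambda_j=5^j\Lambda_0$ such that

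$$w_j\big(2^{j+1}(k+1)-1\big)=V_j(k),\qquad0\le k<2^{p-j}.$$

For $j=0$ this is (3.3). To pass from $j-1$ to $j$, apply Lemma 3.4 with $P=2^{j+1}$ to $w_{j-1}$ if $Q_j=\exists$. If $Q_j=\forall$, apply it to $-w_{j-1}$ and change the sign of the result. Each step uses three gates.

The function $|t-T+1|=T-1-t+2S^T_{T-1}$ is a signal, so we may take

$$\eta_1:=\mathcal M\big[1+w_p-\Lambda_p|t-T+1|\big].$$

The expression in brackets is nonpositive at $0$ and attains its maximum at $T-1$. Thus $\eta_1(T)=(1+V_p(0))^+$, as required. The number of gates and the binary lengths of all coefficients are polynomial.

To prove (ii), take $\eta_1:=\mathcal M[w_0-r]$. By (3.3), $\eta_1(T)=\max_k(1-\nu(k))^+$, which is the required value.

To reduce the depth, put $B=2^{\lceil p/q\rceil}$ and build the clocks in at most $q$ rounds. In each round, let $P$ be the smallest period available so far. Obtain $S_1^Q$ directly from $S_1^P$ for all powers of two $Q\ge2$ with $P/B\le Q<P$. Altogether this takes at most $2Bp+1$ gates on $q+1$ levels.

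The variables take one more level, the clauses three, and the output one. There are $O(p^3)$ clauses and all coefficients are $2^{O(p)}$, which gives the stated bounds. △

## 4 Sweeping by a Translating Simplex

In a network, information flows in one direction. The faces of a polyhedron interact symmetrically, through the Gram matrix of their normals. We make the backward interaction negligible by placing successive levels on smaller and smaller scales.

We use Skorokhod's lemma [19] in the following form. Let $v$ be continuous with $v(0)\le0$. If $\xi$ is absolutely continuous and nondecreasing, $\xi(0)=0$, $\xi\ge v$, and $\dot\xi=0$ a.e. on $\{\xi>v\}$, then $\xi=\mathcal M[v]$.

**Theorem 4.1 (realization of networks).** *Consider a network* (3.1) *on $[0,1]$ with matrix $A=(a_{ij})$, depth $d$ and weight $W$. Put*

$$\kappa:=\tfrac1{10}W^{-d-2},\qquad D:=\operatorname{diag}(\kappa^{d_i}),\qquad U:=I-DAD^{-1},\qquad s(t,x):=Ux-D(\alpha+t\beta),$$

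$$C(t):=\Big\{x\in\mathbb R^n\ \Big|\ s(t,x)\ge0,\ \sum_is_i(t,x)\le\tfrac14\Big\}.\tag{4.1}$$

*Then $C(t)=C(0)+tv$ is a simplex contained in $\mathbb B$, with $\|v\|\le1$ and $0\in C(0)$. The trajectory starting at $0$ never touches the last facet in* (4.1), *and*

$$\big|\kappa^{-d}\langle e_1,x(t)\rangle-\eta_1(t)\big|\le\tfrac1{50},\qquad t\in[0,1].\tag{4.2}$$

**Proof.** The absolute values of the entries of $U-I$, $D\alpha$ and $D\beta$ add up to at most $\kappa W\le1/40$. Hence $\|U\|\le2$ and $\|U^{-1}\|\le2$. The set (4.1) is a simplex moving with velocity $v=U^{-1}D\beta$, and $\|v\|\le2\kappa W$. Its points have norm at most $2(1/4+1/40)<1$. Since $\alpha\le0$, we have $0\in C(0)$.

Let $x(\cdot)$ be the trajectory from $0$ for the translating cone $\{x\mid s(t,x)\ge0\}$. Lemma 2.2 gives $\|x(t)\|\le2\kappa W$, and so

$$\sum_is_i(t,x(t))\le4\sqrt n\,\kappa W+\kappa W\le5\kappa W^{3/2}<\tfrac14.$$

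Thus $x(\cdot)$ is also the trajectory for the simplex.

By the formula for normals to a polyhedron, $\dot x=U^\top\lambda$ a.e., where $\lambda\ge0$ and $\lambda_is_i=0$. Put $\xi:=D^{-1}(U^\top)^{-1}x$. Each $\xi_i$ starts at $0$, is nondecreasing, and has zero derivative a.e. on $\{s_i>0\}$. With $E:=D^{-2}A^\top D^2$ we have

$$x=D(I-E)\xi,\qquad D^{-1}s=(I-A)(I-E)\xi-\alpha-t\beta.\tag{4.3}$$

Skorokhod's lemma now gives

$$\xi_i=\mathcal M\big[\alpha_i+\beta_it+(A\xi)_i+((I-A)E\xi)_i\big].\tag{4.4}$$

Write $|\cdot|_\infty$ for the maximum over all times and components. Since $E_{ji}=a_{ij}\kappa^{2(d_i-d_j)}$, the last term in (4.4) is bounded by $2\kappa^2W^2|\xi|_\infty$. Comparing (4.4) with (3.1), we obtain

$$\max_t|\xi_i-\eta_i|\le\sum_j|a_{ij}|\max_t|\xi_j-\eta_j|+2\kappa^2W^2|\xi|_\infty.$$

Induction over the levels, together with $1+W+\dots+W^{d-1}\le W^d$, gives $|\xi-\eta|_\infty\le2\kappa^2W^{d+2}|\xi|_\infty$. The same induction applied to (3.1) gives $|\eta|_\infty\le W^{d+1}$. Consequently

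$$|\xi-\eta|_\infty\le\frac{W^{-d-2}}{50}\big(W^{d+1}+|\xi-\eta|_\infty\big)\le\frac1{100}+\frac12|\xi-\eta|_\infty,$$

so $|\xi-\eta|_\infty\le1/50$.

Finally, the output feeds no other gate, so the first row of $E$ vanishes. By (4.3), $\langle e_1,x\rangle=\kappa^d\xi_1$, and (4.2) follows. △

The *exponential time hypothesis* [12] asserts that, for some $c_0>0$, no deterministic algorithm decides satisfiability of 3-CNF formulas in $p$ variables in time $O(2^{c_0p})$.

**Theorem 4.2 (hardness for a translating simplex).** *Restrict the endpoint problem to instances in which $C(t)=C(0)+tv$ is a full-dimensional simplex, $\|v\|\le1$ and $L=1$.*

(i) *The restricted problem is PSPACE-complete under polynomial-time reductions.*

(ii) *Assume the exponential time hypothesis. For every $a>0$ there is $\gamma>0$ such that no deterministic algorithm solves the restricted problem in time $O(\Sigma^a\varepsilon^{-\gamma})$, where $\Sigma$ is the input length.*

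**Proof.** Membership in PSPACE is Theorem 2.3(i). For hardness, apply Theorem 4.1 to the network of Theorem 3.5(i), and take

$$\theta=\kappa^d/2,\qquad\varepsilon=\kappa^d/4.$$

All the data are computable in polynomial time. By (4.2) the promise holds, and the answer is positive exactly when the formula is true.

For (ii), use the network of Theorem 3.5(ii) instead. For fixed $q$, the resulting input has length at most $2^{2p/q}\operatorname{poly}(p)$ and is constructed in time $2^{c_1p/q}\operatorname{poly}(p)$. Moreover, $1/\varepsilon\le2^{c_2q^2p}$. Here $c_1$ and $c_2$ are absolute constants.

An algorithm as in (ii) would therefore decide satisfiability in time

$$2^{\left((2a+c_1)/q+c_2\gamma q^2\right)p}\operatorname{poly}(p).$$

Choosing first $q$ large and then $\gamma$ small makes the coefficient of $p$ less than $c_0$, a contradiction. △

No degeneracy of the constraints is involved here. Active normals of a simplex are linearly independent. In our instances, the normals of all facets that the trajectory can touch are the rows of $-U$, and $\|U-I\|\le1/(10n^2)$.

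## 5 One Moving Normal

The accuracy in Theorem 4.2 is exponentially small. Since the flow is nonexpansive, it cannot magnify such a small difference between states. Hardness at a fixed accuracy therefore calls for a computation carried out at full scale.

We first perform such a computation by a long sequence of projections in $\mathbb R^6$. The algebraic part is Barrington's commutator construction [1], applied to PSPACE as by Cai and Furst [3]. The geometric part is the familiar fact that many nearly parallel projections rotate a vector with little loss of length; see, e.g., [11].

**Lemma 5.1 (computing by projections).** *From a closed quantified Boolean formula $\Psi$ in prenex form, one can construct in polynomial time rational vectors $g_1,\dots,g_s\in\mathbb B\subset\mathbb R^6$ and a Boolean circuit with $p$ inputs and outputs $\chi_1,\dots,\chi_s$ that have the following property. For $0\le k<2^p$, written in binary, put*

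$$a_k:=\sum_l\chi_l(k)g_l,\qquad H_k:=\{z\mid\langle a_k,z\rangle\le0\},\qquad z_0:=\tfrac12e_1,\qquad z_{k+1}:=\pi_{H_k}(z_k).$$

*Then each $a_k$ is zero or has norm at least $1/2$, and all the points $z_k$ satisfy $\|z_k\|\le1/2$ and $\|z_k\|_1\le3/4$. The first coordinate of $z_{2^p}$ is at least $0.49$ if $\Psi$ is true, and it is $0$ otherwise.*

**Proof.** Let $[\Theta]\in\{0,1\}$ be the truth value of a closed prenex formula $\Theta$ with $j$ quantifiers. For a permutation $\tau$ and a 3-cycle $\sigma$ of $\{1,\dots,5\}$, we define a word of $4^j$ permutations whose product, read from left to right, is $\tau\sigma^{[\Theta]}$.

For $j=0$ the word has one letter. For $j>0$, note that two 3-cycles with exactly one common point have a 3-cycle as their commutator. By conjugation, we can fix 3-cycles $\sigma_0,\sigma_1$ with $\sigma=\sigma_0\sigma_1\sigma_0^{-1}\sigma_1^{-1}$.

If $\Theta$ begins with $\forall$, let $\Theta_0,\Theta_1$ be its two instantiations. Concatenate the four words for

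$$\tau\sigma_0^{[\Theta_0]},\qquad\sigma_1^{[\Theta_1]},\qquad(\sigma_0^{-1})^{[\Theta_0]},\qquad(\sigma_1^{-1})^{[\Theta_1]}.$$

If $\Theta$ begins with $\exists$, then $\neg\Theta$ begins with $\forall$, and we use $\tau\sigma^{[\Theta]}=(\tau\sigma)(\sigma^{-1})^{[\neg\Theta]}$. Any given letter can be found in polynomial time by following one branch of this recursion.

Take the word for $(1\,2\,3)^{[\neg\Psi]}$ and let it act on a token that starts at position $1$. The token ends at $1$ exactly when $\Psi$ is true.

A *move* $i\to i'$ sends a token at $i$ to $i'$ and leaves any other token in place. Using a spare position $6$, the transposition of $i$ and $i'$ consists of the moves $i\to6$, $i'\to i$, $6\to i'$. Each letter therefore takes at most $12$ moves, and we pad it to $16$ with idle moves. The total number $F$ of moves is a power of two. Put $M=128F$.

We realize an idle move by $M$ zero vectors. We realize $i\to i'$ by the $M$ normals

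$$\frac lM\,e_i-\Big(1-\frac lM\Big)e_{i'},\qquad l=1,\dots,M,\tag{5.1}$$

each of norm at least $1/\sqrt2$. Nonnegative multiples of coordinate vectors other than $e_i$ lie in all the corresponding half-spaces and remain fixed.

Put $v_l=(1-l/M)e_i+(l/M)e_{i'}$. The inner product of $v_{l-1}$ with the $l$th normal is $1/M>0$, while $v_l$ is orthogonal to that normal. So the $l$th projection maps the ray through $v_{l-1}$ to the ray through $v_l$. The angle between these rays is acute, and its sine is

$$\frac1{M\|v_{l-1}\|\,\|v_l\|}\le\frac2M.$$

Hence the move takes $\rho e_i$, $\rho>0$, to $\rho'e_{i'}$ with $\rho\ge\rho'\ge\rho\sqrt{1-4/M}$.

After all moves, the length is at least $\frac12\sqrt{1-4F/M}>0.49$. Every $z_k$ has at most two nonzero coordinates, so $\|z_k\|_1\le\sqrt2/2<3/4$.

Finally, let $2^p=FM$, and let the $g_l$ be the vectors $\pm2^{-c}e_i$ with integers $0\le c\le\log_2M$. The signs and binary digits of the entries of $a_k$ are computable from $\Psi$ and $k$ in polynomial time. The standard simulation of algorithms by circuits then gives the required circuit. △

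Next we generate the exponentially many half-spaces $H_k$ from affine data. A *rectifier circuit* is a recursion

$$\bar y_k(t)=f_k\big(t,\bar y(t)\big)^+,\qquad f_k(t,y):=\alpha_k+\beta_kt+\sum_{l<k}a_{kl}y_l,\qquad k=1,\dots,r,\tag{5.2}$$

with rational coefficients and $t\in[0,1]$. Encoding a circuit in an optimization problem by rapidly decreasing weights is a known device; compare [7]. We use a linear program and impose that its duality gap vanish. This is the only inequality whose normal moves.

**Lemma 5.2 (one moving normal evaluates a circuit).** *Given* (5.2), *one can construct in polynomial time an integer $K$ and a system of linear inequalities in $(y,\mu)\in\mathbb R^{2r}$, with coefficients affine in $t$, such that:*

(a) *All normals have norm at least $1$, and all but one are constant. The remaining inequality has offset zero, and its unit normal is $1$-Lipschitz in $t$.*

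(b) *For each $t\in[0,1]$ there is a solution with $y=\bar y(t)$. For $t=0$ it is computable in polynomial time.*

(c) *If $(y,\mu)$ violates no inequality by more than $\delta\in(0,1]$, then $\|(y,\mu)\|\le K$ and $\|y-\bar y(t)\|\le K\delta$.*

**Proof.** Let the integer $G\ge1$ bound $\|\alpha\|+\|\beta\|$ and all $|a_{kl}|$. Then $\bar y_k(t)\le(1+G)^r$. Put

$$c_k:=(7G)^{r+1-k},\qquad\nu_k:=c_k+\sum_{l>k}a_{lk}\mu_l-\mu_k,$$

and consider the system

$$\begin{gathered}0\le y_k\le(1+G)^r,\qquad y_k\ge f_k(t,y),\qquad0\le\mu_k\le2c_k,\qquad\nu_k\ge0\qquad(1\le k\le r),\\ \langle c,y\rangle-\langle\alpha+t\beta,\mu\rangle\le0.\end{gathered}\tag{5.3}$$

Only the last normal moves, and its direction has speed at most $\|\beta\|/\|c\|\le1$. Every normal has an entry of absolute value at least $1$. This proves (a).

We use two facts. First, direct expansion gives

$$\langle c,y\rangle-\langle\alpha+t\beta,\mu\rangle=\sum_k\big[\mu_k(y_k-f_k)+\nu_ky_k\big].\tag{5.4}$$

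Second, $\sum_{l>k}c_l\le c_k/(6G)$. Hence, whenever $|\mu_l|\le3c_l$ for all $l>k$, we have

$$\mu_k+\nu_k=c_k+\sum_{l>k}a_{lk}\mu_l\in\big[c_k/2,\ 3c_k/2\big].\tag{5.5}$$

For (b), take $y=\bar y(t)$ and define $\mu_r,\dots,\mu_1$ in this order. Choose $\mu_k$ so that $\nu_k=0$ if $f_k\ge0$, and put $\mu_k=0$ otherwise. By (5.5), the constraints on $\mu_k$ and $\nu_k$ hold. Every term in (5.4) vanishes, so the last inequality holds too.

For (c), the bound on $(y,\mu)$ follows from the two-sided constraints, and (5.5) applies. The numbers $\mu_k$, $\nu_k$, $y_k$, $y_k-f_k$ are at least $-\delta$, and they are bounded in absolute value by an integer computable in polynomial time. Hence (5.4) gives, for another such integer $K_1$,

$$\sum_k\big[(\mu_k+\delta)(y_k-f_k+\delta)+(\nu_k+\delta)(y_k+\delta)\big]\le K_1\delta.$$

All factors here are nonnegative, and $\min\{y_k-f_k,y_k\}=y_k-f_k^+$. By (5.5), the $k$th summand is at least $(y_k-f_k^++\delta)/2$. Therefore $|y_k-f_k(t,y)^+|\le2K_1\delta$.

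Comparing with (5.2) and using induction on $k$, we get $|y_k-\bar y_k(t)|\le2K_1(1+G)^{k-1}\delta$. This proves (c). △

**Theorem 5.3 (hardness at fixed accuracy).** *The endpoint problem with $\theta=1/4$ and $\varepsilon=1/8$ is PSPACE-complete. It remains so on instances with all of the following properties:*

- *all normals except one are constant;*
- *PLICQ holds at every point of $C(t)$ for every $t\in[0,1]$;*
- *the normalized controls $u_i/\|u_i\|$ and $b_i/\|u_i\|$ are $1$-Lipschitz.*

**Proof.** Membership in PSPACE is Theorem 2.3(i). Given $\Psi$, take the objects of Lemma 5.1. Below, $K_2$, $K_3$ and $R$ denote positive integers computable in polynomial time. They do not depend on $t$ or on the small parameters $\delta$ and $\kappa$ chosen later.

*Step 1: a circuit for the schedule.* Put $\tau=2^pt$, and call $\{t\mid k+\frac14\le\tau\le k+\frac34\}$ the $k$th *window*. Starting from $\rho_p=\tau$, define for $j=p-1,\dots,0$

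$$\vartheta_j:=\big(4(\rho_{j+1}-2^j)\big)^+-\big(4(\rho_{j+1}-2^j)-1\big)^+,\qquad\rho_j:=\rho_{j+1}-2^j\vartheta_j.$$

The numbers $\vartheta_j$ always lie in $[0,1]$. In the $k$th window they are the binary digits of $k$.

Feed them into the Boolean circuit, replacing negation by $1-v$ and conjunction by $(v+v'-1)^+$. We obtain functions $\bar\chi_l(t)\in[0,1]$ that equal $\chi_l(k)$ in the $k$th window.

Starting from $\tau$ and applying $v\mapsto|v-2^j|$ for $j=p-1,\dots,0,-1$ produces $\operatorname{dist}(\tau;\mathbb Z+\frac12)$. Put

$$\bar h(t):=4s\operatorname{dist}\big(\tau;\mathbb Z+\tfrac12\big).$$

This function vanishes at the centers of the windows and is at least $s$ outside the windows.

Since $|v|=v^++(-v)^+$, all these operations form a rectifier circuit (5.2) of polynomial size. There are thus rational affine functions $\widetilde\chi_l$ and $\widetilde h$ such that $\bar\chi_l(t)=\widetilde\chi_l(t,\bar y(t))$ and $\bar h(t)=\widetilde h(t,\bar y(t))$.

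*Step 2: the reference motion.* For $k\le\tau\le k+\frac12$, let $\bar z(t)$ be the projection of $z_k$ onto $\{z\mid\langle a_k,z\rangle\le\bar h(t)\}$. For $k+\frac12\le\tau\le k+1$, let $\bar z(t)=z_{k+1}$.

This Lipschitz curve runs along the segments $[z_k,z_{k+1}]$ and is at rest outside the windows. Almost everywhere in the $k$th window,

$$\dot{\bar z}=-\lambda a_k,\qquad\lambda\ge0,\qquad\langle a_k,\bar z\rangle\le\bar h,\qquad\lambda\big(\langle a_k,\bar z\rangle-\bar h\big)=0,\tag{5.6}$$

where we put $\lambda=0$ whenever $\bar z$ is at rest. If $a_k\ne0$, the integral of $\lambda$ over this window is at most $\|z_k\|/\|a_k\|\le1$. Hence $\int_0^1\lambda\,dt\le2^p$.

*Step 3: the polytope.* Add to (5.3) the variables $z\in\mathbb R^6$ and $\omega\in\mathbb R^s$, and the inequalities

$$\begin{gathered}\|z\|_1\le\tfrac34,\qquad|\omega_l|\le1,\qquad\sum_l\omega_l\le\widetilde h(t,y),\\ \omega_l\ge-\widetilde\chi_l(t,y),\qquad\omega_l\ge\langle g_l,z\rangle-1+\widetilde\chi_l(t,y).\end{gathered}\tag{5.7}$$

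The first condition stands for $64$ linear inequalities. The second line consists of McCormick's lower estimates [15] for the product $\widetilde\chi_l\langle g_l,z\rangle$. All normals in (5.7) are constant.

Write $\zeta=(y,\mu,\omega)$. For every $t$, the system (5.3), (5.7) has a solution $(\bar z(t),\bar\zeta(t))$. Indeed, take $(y,\mu)$ from Lemma 5.2(b) and put $\omega_l=\bar\chi_l(t)\langle g_l,\bar z(t)\rangle$. The second line of (5.7) holds because $\bar\chi_l\in[0,1]$ and $|\langle g_l,\bar z\rangle|\le1$. The inequality for $\sum_l\omega_l$ follows from (5.6) in the windows, and from $\bar h\ge s$ outside them.

Relax every inequality of the system by $\delta\in(0,1/8]$, and let $\widetilde C(t)\subset R\mathbb B$ be the resulting polytope. The solution just found is a Slater point with margin $\delta$. In particular, PLICQ holds everywhere.

Let $K_2$ be a Lipschitz constant in $t$ of all the constraint functions on $R\mathbb B$. Take a point of $\widetilde C(t')$ and move it toward the Slater point at time $t$ by the fraction $\min\{1,K_2|t-t'|/\delta\}$ of the distance between them. The resulting point lies in $\widetilde C(t)$. Thus $\widetilde C(\cdot)$ is Lipschitz with constant $L:=\lceil2RK_2/\delta\rceil$.

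Now let $t$ lie in the $k$th window, and let $(z,\zeta)\in\widetilde C(t)$. By Lemma 5.2(c), the values $\widetilde\chi_l(t,y)$ and $\widetilde h(t,y)$ differ from $\chi_l(k)$ and $\bar h(t)$ by at most a computable multiple of $\delta$. Use the first lower estimate for $\omega_l$ if $\chi_l(k)=0$, and the second if $\chi_l(k)=1$. Summing over $l$ gives

$$\langle a_k,z\rangle\le\bar h(t)+K_3\delta.\tag{5.8}$$

*Step 4: shrinking the auxiliary variables.* For $0<\kappa\le1/(8R)$, put

$$C(t):=\big\{(z,\kappa\zeta)\mid(z,\zeta)\in\widetilde C(t)\big\},\qquad x_0:=\big(z_0,\kappa\bar\zeta(0)\big).$$

These polytopes lie in $\mathbb B$, satisfy PLICQ and are $L$-Lipschitz. Let $x=(z,\kappa\zeta)$ be the sweeping trajectory, so that $\|\dot x\|\le L$.

Testing (1.1) with the point $(\bar z(t),\kappa\bar\zeta(t))\in C(t)$ gives

$$\langle\dot z,z-\bar z\rangle\le2\kappa RL.$$

On the other hand, (5.6) and (5.8) give

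$$\langle\dot{\bar z},\bar z-z\rangle\le K_3\delta\lambda.$$

Adding and integrating, we obtain

$$\|z(1)-z_{2^p}\|^2\le4\kappa RL+2^{p+1}K_3\delta.$$

Choose first $\delta$ and then $\kappa$, both of polynomial binary length, so that the right-hand side is at most $1/100$. By Lemma 5.1, $\langle e_1,x(1)\rangle\ge0.39>3/8$ if $\Psi$ is true, and $\langle e_1,x(1)\rangle\le0.1<1/8$ otherwise.

It remains to check the normalized controls. The inequalities that involve only $z$ do not depend on time. Write each of the others in the variables $(z,\kappa\zeta)$ and multiply it by $\kappa$. Its coefficients at the auxiliary variables are then the original ones, so its normal has norm at least $1$, while its offset is multiplied by $\kappa$.

Decreasing $\kappa$ if necessary, still with polynomial length, therefore makes all normalized offsets $1$-Lipschitz. The moving unit normal is unchanged and is $1$-Lipschitz by Lemma 5.2(a). △

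## 6 Consequences for Control, Optimization and Friction

Throughout this section, $C(\cdot)$ is the simplex (4.1) constructed from a quantified formula in Theorem 4.2(i), and $\bar x(\cdot)$ is its trajectory. We keep the notation of Section 4. Thus $\kappa^{-d}\langle e_1,\bar x(1)\rangle$ is within $1/50$ of the truth value of the formula. All input numbers are again rational and written in binary.

**Corollary 6.1 (optimal values).** *For problems $(P)$ with nonnegative convex quadratic costs $\varphi$ and $\ell$, it is PSPACE-hard to distinguish $\inf J\le1/50$ from $\inf J\ge1/4$.*

**Proof.** Let $\bar w=(\bar u,\bar b)$ be the normalized control describing (4.1). It is affine in $t$. Put

$$\sigma:=\frac1{64n},\qquad\rho:=\frac{\sigma\kappa^{2d}}{96}.$$

Compute a rational affine function $\widetilde w$ with $\|\widetilde w-\bar w\|_{W^{1,2}}\le\rho/10$. With $w=(u,b)$ and $x_0=0$, consider

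$$J:=\big(\kappa^{-d}\langle e_1,x(1)\rangle-1\big)^2+\rho^{-2}\int_0^1\big(\|w-\widetilde w\|^2+\|\dot w-\dot{\widetilde w}\|^2\big)\,dt.$$

If the formula is true, then $J[\bar x,\bar w]<1/50$.

Suppose that the formula is false and that a feasible process $(x,w)$ has $J\le1/4$. The inequality $\|\cdot\|_\infty\le\sqrt2\|\cdot\|_{W^{1,2}}$ gives $\|w-\bar w\|_\infty\le\rho$.

Put $\widehat x:=U^{-1}(1,\dots,1)^\top/(8n)$, so that $\|\widehat x\|\le1$. Since $\kappa W\le1/(20n)$, this point satisfies all the normalized inequalities of $\bar w$ with margin $2\sigma$. It therefore satisfies those of $w$ with margin $\sigma$.

Write $\dot x=-\sum_i\lambda_iu_i$, with $\lambda_i\ge0$ supported on the active constraints. Then

$$\langle\dot x,x-\widehat x\rangle\le-\sigma\sum_i\lambda_i.$$

In particular $\|x\|\le2$, and the same holds for $\bar x$. Hence

$$\langle\dot x,x-\bar x\rangle=\sum_i\lambda_i\big(\langle u_i,\bar x\rangle-b_i\big)\le3\rho\sum_i\lambda_i\le-\frac{3\rho}\sigma\langle\dot x,x-\widehat x\rangle.$$

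Add the analogous inequality with $x$ and $\bar x$ interchanged, and integrate. This gives

$$\|x(1)-\bar x(1)\|^2\le6\rho/\sigma=\kappa^{2d}/16.$$

The terminal cost is then at least $(1-1/4-1/50)^2>1/4$, a contradiction. △

Deciding whether the value of a mixed-integer linear program is at most a given number is in NP. So, unless NP = PSPACE, no polynomial-time discretization can replace all these problems by mixed-integer linear programs whose optimal values are correct within $1/10$.

The next consequence involves no moving set at all.

**Corollary 6.2 (projected gradients for linear programs).** *Given a polytope $\Omega$, a point $z_0\in\Omega$ and a vector $c$, it is PSPACE-hard to compute, within distance $1$, the limit of the iteration $z_{j+1}=\pi_\Omega(z_j+c)$. This holds even if $c$ is a coordinate vector and $\Omega$ is a prism over a simplex.*

**Proof.** Put $\Omega_0:=\{(x,t)\mid0\le t\le1,\ x\in C(t)\}$, $\varepsilon:=\kappa^d/4$ and $h:=\varepsilon^2/16$. Starting from the origin, consider the iteration

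$$(y_{j+1},t_{j+1})=\pi_{\Omega_0}(y_j,t_j+h).$$

The variational inequality for the projection gives

$$\|y_{j+1}-y_j\|^2+(t_{j+1}-t_j)^2\le h(t_{j+1}-t_j),$$

so $0\le t_{j+1}-t_j\le h$. Minimizing the distance with the last coordinate fixed shows that $y_{j+1}=\pi_{C(t_{j+1})}(y_j)$. The iteration is thus a catching-up scheme.

Since $\|y_{j+1}-y_j\|\le t_{j+1}-t_j$, the iterates converge. The limit is a fixed point, so it maximizes $t$ over $\Omega_0$ and has the form $(y_*,1)$. By Lemma 2.2,

$$\|y_*-\bar x(1)\|\le\sqrt h=\varepsilon/4.$$

Now take $\Omega=h^{-1}\Omega_0$, $z_0=0$ and $c=e_{n+1}$. Knowing the limit within distance $1$ determines $\bar x(1)$ within $h+\varepsilon/4<\varepsilon$, which decides the formula. △

An optimal solution of a linear program can be found in polynomial time. By Corollary 6.2, it is PSPACE-hard to find the one that the projected gradient method selects.

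Finally, consider blocks on a rough line, with displacements $q_i(t)$ and $q(0)=0$. Prestressed linear springs join them to one another and to two drivers that move with velocities $1$ and $-1$. The elastic force on block $i$ is

$$F_i=F_i^0+\sum_jk_{ij}(q_j-q_i)+k_i^+(t-q_i)+k_i^-(-t-q_i),$$

where $k_{ij}=k_{ji}\ge0$, $k_i^\pm>0$ and $|F_i^0|\le1$. The quasistatic friction law is

$$|F_i|\le1,\qquad F_i\dot q_i=|\dot q_i|\quad\text{a.e.}\tag{6.1}$$

The law is monotone and the stiffness matrix is positive definite, so absolutely continuous solutions are unique.

**Corollary 6.3 (spring–block systems).** *Given such a system and $\varepsilon>0$ in binary, it is PSPACE-hard to compute $q_1(1)$ within $\varepsilon$.*

**Proof.** Put $G:=UU^\top$. The absolute values of the entries of $G-I$ add up to at most $3/40$. Hence

$$k_i:=G_{ii}-\sum_{j\ne i}|G_{ij}|>|(D\beta)_i|.$$

Take two blocks $i$ and $i'$ for every index $i$, and connect them as follows for $i\ne j$.

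- If $G_{ij}<0$, join $i$ to $j$ and $i'$ to $j'$ by springs of stiffness $|G_{ij}|$.
- If $G_{ij}>0$, join $i$ to $j'$ and $i'$ to $j$ by springs of stiffness $G_{ij}$.

Set

$$k_i^\pm=k_{i'}^\mp:=\tfrac12\big(k_i\pm(D\beta)_i\big),\qquad F_i^0=-F_{i'}^0:=1+(D\alpha)_i.$$

For the displacements $q_i=-q_{i'}:=(D\xi)_i$, substitution gives

$$F_i=-F_{i'}=1-s_i\big(t,\bar x(t)\big)\in[3/4,1].$$

Each $\xi_i$ is nondecreasing and increases only when $s_i=0$, so (6.1) holds. Finally, $q_1=\langle e_1,\bar x\rangle$, and the accuracy $\kappa^d/4$ decides the formula. △

## 7 Concluding Remarks

For affine data with constant normals, a graded catching-up scheme is efficient at moderate accuracy, and under the exponential time hypothesis its polynomial dependence on $1/\varepsilon$ cannot be made subpolynomial. Once a normal moves, PLICQ still provides well-posedness but gives no polynomial algorithm even at a fixed accuracy, unless P = PSPACE. A quantitative condition, such as a polynomial bound on $L$, restores polynomial time by Theorem 2.3(i).

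Our lower bounds concern the worst case. They use growing dimension and coefficients of exponentially different sizes, and they say nothing about a fixed dimension or about random data. For the optimal control problem we have proved hardness only, with no matching upper bound. It also remains open whether the exponent $\gamma$ in Theorem 4.2(ii) can be chosen independently of $a$. That would give an absolute bound on the order of every method whose cost is polynomial in the size of the data.
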